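# On the disappearance of even cycles in the assignment problem for nearly symmetric random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected number $P_k$ of $k$-cycles, $k\ge3$, in the optimal assignment for the costs $d_{ij}=R_{ij}+\lambda R_{ji}$, $0<\lambda<1$. The $R_{ij}$ are independent and non-negative, with a common, exponentially bounded density that has a positive limit at zero. We let the dimension tend to infinity first, and then $\lambda$ to $1$. We prove that even cycles are lost below a length $L$ proportional to $(1-\lambda)^{-2/3}$. For even $k\ll L$, $kP_k$ is of order $(1-\lambda)k^{3/2}$, with an explicit coefficient. For $k$ comparable to $L$, it converges to one of two explicit functions of $k/L$, according to the parity of $k$. The function for odd cycles rises above $1$. Hence the ansatz of Esteve and Falceto cannot be made exact near the symmetric point, even for odd cycles, by any choice of its weights $q_1,q_2\ge1$.

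## 1. Introduction

Given an $N\times N$ cost matrix $(d_{ij})$, the *assignment problem* asks for the permutation $\sigma$ with the smallest sum $\sum_i d_{i\sigma(i)}$. The cycles of $\sigma$ place it between two related problems: a travelling salesman tour has a single cycle, while a simple matching has only two-cycles.

For independent, identically distributed entries the optimal cost is well understood. The prediction of Mézard and Parisi [1] was proved by Aldous [2], and for densities vanishing like a power at zero by Wästlund [3] and Salez [4]. See [5] for a recent central limit theorem. The optimal permutation is then uniform, so the expected number of $k$-cycles is $P_k=1/k$. For symmetric costs the problem becomes fractional matching. The contribution of cycles to the optimal cost of matching problems has been studied by replica and cavity methods [6]–[8].

Esteve and Falceto [9,10] interpolated between these cases with the matrices $R+\lambda R^t$. In [10] they proposed that a permutation with $p_1$ one-cycles and $p_2$ two-cycles is optimal with probability proportional to $q_1^{p_1}q_2^{p_2}$. After a correction of $q_1$ and $q_2$, this ansatz fitted their data for odd cycles. The data suggested that $kP_k\to1$ for short odd cycles, $k\ge3$, at every $\lambda$. Even cycles longer than two cannot occur at $\lambda=1$, and they left it as an open problem to explain the curves along which these cycles disappear.

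We solve that problem near the symmetric point, in the limit $N\to\infty$, for all lengths up to a constant times $(1-\lambda)^{-2/3}$. The same calculation shows that the odd cycles do not have the suggested limit. It gives a lower bound for the error of the ansatz that no further adjustment of $q_1,q_2\ge1$ can remove.

Section 2 fixes the model and section 3 states the results. Section 4 studies the joint law of the cavity fields of a row and its column. Section 5 derives an exact expression for $\lim_N kP_k$, which we analyse in sections 6 and 7. Some open questions close the paper.

## 2. Description of the problem

Let the $R_{ij}$ be independent with density $\rho$ on $[0,\infty)$. We assume throughout that
$$\rho(x)\le Ce^{-cx},\qquad \rho_0=\lim_{x\downarrow0}\rho(x)>0 .$$
This includes the uniform and exponential densities used in [10]. Put $d_{ij}=R_{ij}+\lambda R_{ji}$, with $0<\lambda<1$, and $\eta=1-\lambda$. We write $x_\pm=\max(\pm x,0)$.

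We multiply all costs by $\rho_0\sqrt{N/\lambda}$. For $i\ne j$, $N$ times the density of $(d_{ij},d_{ji})$ is then at most $C\nu$ and converges to
$$\nu(a,b)=\frac{\mathbf 1\{0<\lambda a<b<a/\lambda\}}{\lambda^{-1}-\lambda}.$$
The measure $\nu$ is symmetric. Under it, $a$ has intensity $a\,da$ and $b=a(1+\xi)$, where $\xi$ is uniform on $[-\eta,\eta/\lambda]$. This description also defines $\nu$ at $\lambda=1$. For $\eta\le1/4$ we have $|\xi|\le2\eta$ and $E\xi=\eta^2/(2\lambda)$, and $E\xi^2\sim\eta^2/3$ as $\eta\to0$.

Salez [4] proved that the Mézard–Parisi equation
$$F(x)=\exp\Big(-\int(x+y)_+F(y)\,dy\Big)$$
has a unique solution $F:\mathbb R\to[0,1]$. (This is his case $d=2$, rescaled.) Let $X,X'$ be independent with $P(X>x)=P(X'>x)=F(x)$, and put
$$h(x)=E(x+X)_+,\qquad f=-F'=hF,\qquad m_j=E[(X+X')^j;\,X+X'>0].$$
Then $h$ is increasing and convex, $h'(x)=F(-x)$, and $f(x)\le Ce^{-cx^2}$. Also
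$$\int hf=m_1,\qquad \int h'f=m_0,\qquad\int h^2f=2m_0,$$
the last by integration by parts. Since the hazard rate $h$ is increasing,
$$E(y+X)_+^r\le C_r(1+y_+)^r\,h'(y).\tag{1}$$

We shall use Jentzsch's theorem [11]: a Hilbert–Schmidt operator with strictly positive kernel has an algebraically simple positive eigenvalue that exceeds the rest of the spectrum in modulus, with strictly positive left and right eigenfunctions.

The symmetric kernel
$$T(x,y)=\sqrt{F(x)}\,(x+y)_+\sqrt{F(y)}$$
is at most $Ce^{-c(x^2+y^2)}$. It fixes $h\sqrt F$, and its square is strictly positive. Thus $1$ is its simple dominant eigenvalue.

For $i\in\mathbb Z_k$ introduce real variables $w_i$, their sums $\ell_i=w_i+w_{i+1}$, and independent $U_i$ uniform on $[-1,1]$. We write
$$\langle\,\cdot\,\rangle=E_U\int(\,\cdot\,)\prod_i(\ell_i)_+F(w_i)\,dw_i .$$
In particular $\langle1\rangle=\operatorname{Tr}T^k$, which tends to $1$ as $k\to\infty$.

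## 3. Results

The two relevant scales are
$$\kappa=\Big(\frac{m_3\,\eta^2}{6m_0}\Big)^{1/3},\qquad L=\frac{m_1}{m_0\,\kappa}.$$
For even $k$, let $H_0$ and $H_1$ be the sums of $h(w_i)$ over even and odd $i$, and set
$$c_k=\Big\langle H_0H_1\,\Big(\sum_i\ell_iU_i\Big)_+\,\min_i\ell_i(1-|U_i|)\Big\rangle>0 .$$

Let $A$ be the solution of
$$A''=A(A+x),\qquad A(x)\ge x_-,\qquad A(x)-x_-\to0\quad(x\to\pm\infty).\tag{2}$$
This equation is known from reaction fronts [12]. Existence and uniqueness follow from the proof of Lemma 2. Put $V=2A+x$ and $G=1+A'$.

Let $W$ be a Brownian motion with $EW_t^2=2t$. Given a starting point $x$, times $t_j$ and jumps $s_j>0$, put $\zeta_r=x+W_r-\sum_{t_j\le r}s_j$. Define
$$\Phi_n(t)=2^nE\int_{\mathbb R}dx\int_{0<t_1<\dots<t_n<t}\!d\mathbf t\int_{\sum s_j=W_t}\!d\mathbf s\;\,e^{-\int_0^tV(\zeta_r)dr}\prod_{j=1}^nG(\zeta_{t_j}).\tag{3}$$
Here and below, $d\mathbf s$ is Lebesgue measure in all but one of the positive variables $s_j$. Its total mass in (3) is $\mathbf 1\{W_t>0\}W_t^{n-1}/(n-1)!$. Finally,
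$$\Phi_{\rm odd}=\sum_{n\ge1}\Phi_n,\qquad \Phi_{\rm even}=\sum_{n\ge2}(1-2^{1-n})\,\Phi_n .$$

**Theorem.** *Let $\rho$ be as in section 2 and let $k\ge3$.*

*i) Large dimension. For fixed $k$ and $0<\lambda<1$, the limit $\tau_k(\lambda)=\lim_{N\to\infty}kP_k$ exists, is independent of $\rho$, and is given by (11) below.*

*ii) Short cycles. Let $\lambda\uparrow1$ and $k/L\to0$, where $k$ may be fixed. For even $k$,*
$$\tau_k(\lambda)\sim c_k\,(1-\lambda).$$
*The coefficients satisfy $c_k\sim m_0\big(m_3/6\pi m_1^3\big)^{1/2}k^{3/2}$ as $k\to\infty$. For odd $k$, $\tau_k(\lambda)-\operatorname{Tr}T^k\to0$, and $\operatorname{Tr}T^k<1$.*

*iii) Intermediate cycles. Let $\lambda\uparrow1$ and $k/L\to t\in(0,\infty)$. Then $\tau_k(\lambda)$ tends to $\Phi_{\rm even}(t)$ along even $k$, and to $\Phi_{\rm odd}(t)$ along odd $k$.*

*iv) Shape of the curves. Both functions are positive and tend to $1$ as $t\to\infty$. As $t\to0$,*
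$$\Phi_{\rm even}(t)=\frac{t^{3/2}}{\sqrt\pi}+O(t^{5/2}),\qquad\Phi_{\rm odd}(t)=1+\frac{t^{3/2}}{\sqrt\pi}+O(t^2).$$

**Corollary.** *There are absolute constants $\varepsilon>0$ and $\lambda_0<1$ with the following property. For each $\lambda\in(\lambda_0,1)$ there is an odd $k$ such that, for all large $N$, $kP_k$ exceeds by at least $\varepsilon$ the value predicted by the weights $q_1^{p_1}q_2^{p_2}$, for every $q_1,q_2\ge1$.*

*Proof.* By [10], the prediction is $\Omega_{N-k}/\Omega_N$, where $\Omega_n$ is the coefficient of $x^n$ in $e^{(q_1-1)x+(q_2-1)x^2/2}/(1-x)$. These coefficients are non-decreasing, so the prediction is at most $1$. By iv), we can fix $t$ with $\Phi_{\rm odd}(t)>1$. Now apply iii). ∎

## 4. The pair of cavity fields

Let $(X,Y)$ be an exchangeable pair, with both marginals given by $F$, such that
$$(X,Y)\overset d=\Big(\min_j(a_j-Y_j),\ \min_j(b_j-X_j)\Big).\tag{4}$$
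Here $(a_j,b_j)$ is a Poisson process of intensity $\nu$, marked with independent copies $(X_j,Y_j)$ of the pair. We construct such a pair in section 5.

Define
$$S(x,y)=P(X>x,Y>y),\qquad \Delta(x,y)=P(X>x,Y\le y),$$
$$\Gamma(x,y)=E\,\nu\{a>x+Y,\ b\le y+X\}=\int\Delta(b-y,a-x)\,d\nu .$$
Poisson void probabilities give $S=F(x)e^{-\Gamma}$ and $\Delta=F(x)(1-e^{-\Gamma})$. They also give
$$g(x,y):=-\partial_x\log S=E\big[(x+Y)_+\mathbf 1\{(x+Y)(1+\xi)>y+X\}\big]\le h(x).\tag{5}$$

Write $z=x-y$. Integrate the second expression for $\Gamma$ against $f(x)\phi(z)$, and take $b-y$ and $a-x$ as new variables. Subtract $\iint h(y)\phi(z)\Delta$ from both sides, using $\int_0^\infty af(a-y)\,da=h(y)$. The result is
$$\begin{aligned}\iint\phi(z)\Big\{[h(x)-h(y)]\Delta&+f(x)(\Gamma-1+e^{-\Gamma})\Big\}dx\,dy\\&=\iint\Delta\int_0^\infty af(a-y)\,E[\phi(z-a\xi)-\phi(z)]\,da\,dx\,dy .\end{aligned}\tag{6}$$
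For the test functions used below, the Gaussian tails make all integrals finite.

**Lemma 1.** *For $0\le\eta\le1/4$ we have $E(X-Y)^2\le C\eta^{4/3}$.*

*Proof.* Take $\phi(z)=z_+^3$. Since $E\xi\ge0$, Taylor's formula gives
$$E[\phi(z-a\xi)-\phi(z)]\le C\eta^2a^2z_++C\eta^3a^3\mathbf 1\{|z|\le2a\eta\}.$$
As $\Delta\le F(x)$, the second term contributes to (6) at most
$$C\eta^4\int_0^\infty a^5P(X+X'>a/2)\,da\le C\eta^4.$$
On the left of (6), drop the non-negative second term and use $h(x)-h(y)\ge zh'(y)$. On the right use (1). Integrating in $x$, we obtain
$$E\int_{Y\le y<X}h'(y)(X-y)^5dy\le C\eta^2E\int_{Y\le y<X}h'(y)(1+|X|)^3(X-y)^2dy+C\eta^4 .$$
For a large constant $M$, the part of the right side with $X-y\ge M\eta^{2/3}(1+|X|)$ is at most half the left side. The rest is $O(\eta^4)$. Since $h'$ is increasing,
$$E[h'(Y)(X-Y)_+^6]\le C\eta^4.$$
By (1), $f\le Ch'$ on the negative axis, so $Eh'(Y)^{-1/2}<\infty$. Hölder's inequality and exchangeability finish the proof. ∎

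**Lemma 2.** *As $\eta\downarrow0$ we have $\Gamma(x,x-\kappa\zeta)\le C\kappa(1+x^2+\zeta^2)$, and*
$$\kappa^{-1}\Gamma(x,x-\kappa\zeta)=h(x)A(\zeta)+o(1)(1+x^2),$$
$$g(x,x-\kappa\zeta)=h(x)G(\zeta)+o(1)(1+x^2).$$
*Both estimates are uniform in $x$. The first is uniform for bounded $\zeta$, and the second for all $\zeta$. Moreover, $A(\zeta)=E(Z-\zeta)_+$ and $G(\zeta)=P(Z<\zeta)$ for a symmetric variable $Z$ with positive density and finite variance.*

*Proof.* By Lemma 1, $(X,(X-Y)/\kappa)$ converges along a subsequence to some $(X,Z)$, with $Z$ symmetric and square integrable. From the definition of $\nu$,
$$\Gamma(x,y)=\tfrac12E\big[(y+X)_+^2-(x+Y)_+^2\big]_++O(\eta(1+y^2)).$$
With Lemma 1 this gives the upper bound. It also gives, locally uniformly,
$$\kappa^{-1}\Gamma(x,x-\kappa\zeta)\to E[(x+X)_+(Z-\zeta)_+].\tag{7}$$

For continuous $\psi$ of compact support,
$$\kappa^{-1}\!\int\psi(x)\Delta(x,x-\kappa\zeta)\,dx=\kappa^{-1}E\!\int_{Y+\kappa\zeta\le x<X}\!\psi(x)\,dx\to E[\psi(X)(Z-\zeta)_+].$$
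Comparing with (7), the function $\varphi(x)=E[(Z-\zeta)_+\mid X=x]$ satisfies
$$f(x)\varphi(x)=F(x)\int(x+y)_+f(y)\varphi(y)\,dy.$$
Thus $T$ fixes $h\sqrt F\varphi$. This function lies in $L^2$, because Cauchy–Schwarz bounds it by $C[F(x)E(x+X)_+^2]^{1/2}$. Hence $\varphi$ is constant for every $\zeta$, and $Z$ is independent of $X$.

Put $A(\zeta)=E(Z-\zeta)_+$. Apply (6) to $\phi(z/\kappa)$, with $\phi$ smooth and compactly supported, and divide by $\kappa^3$. Taylor's formula and dominated convergence, using the upper bound on $\Gamma$, give
$$\int\phi\,\Big(\zeta A\int h'f+\tfrac12A^2\int h^2f\Big)d\zeta=\frac{\eta^2m_3}{6\kappa^3}\int A\phi''\,d\zeta .$$
All three constants equal $m_0$, so $A$ solves (2).

The difference $\delta$ of two solutions of (2) vanishes at infinity and satisfies $\delta''=(A_1+A_2+x)\delta$, with a non-negative coefficient. It is therefore zero, and the limit does not depend on the subsequence. A zero of $A$ would be a double zero and force $A\equiv0$. Hence the density $A''(\zeta)=A(\zeta)A(-\zeta)$ of $Z$ is positive.

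For bounded $x$, the two estimates now follow from (7) and (5). For large $|x|$, both sides of each are $O(1+|x|)+o(1)x^2$, which suffices. ∎

## 5. Solution of the model for $0<\lambda<1$

In this section constants may depend on $\lambda$, $\rho$ and $k$. Recall that $\sigma$ is optimal if and only if there are dual variables with $u_i+v_j\le d_{ij}$, and equality for $j=\sigma(i)$. We first bound them by an expansion argument, in the spirit of [13].

**Lemma 3.** *The duals can be chosen exchangeably, with $E(|u_1|^r+|v_1|^r)\le C_r$ for every $r$.*

*Proof.* Let $n=\lfloor N/2\rfloor+1$. For $s<n$, let $\beta_s$ be the least number such that any $s$ rows have entries at most $\beta_s$ in at least $\min(2s,n)$ columns, and likewise with rows and columns exchanged.

For $M\ge1$ our assumptions give $P(d_{12}>M)\le e^{-cM/N}$. A block of $s$ rows and $N/2$ columns contains at least $sN/8$ independent off-diagonal entries. Therefore
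$$P(\beta_s>M)\le2(eN/s)^{3s}e^{-csM},\qquad\|\beta_s\|_r\le C_r\log(eN/s).$$
For large $N$ these bounds survive if two further entries in each row and column are ignored.

Let $u_{(s)}$ and $v_{(s)}$ be the $s$-th largest duals, shifted so that $u_{(n)}=0$. If $d_{ij}\le\beta_s$, then $u_{\sigma^{-1}(j)}\ge-v_j\ge u_i-\beta_s$. Thus $u_{(s)}\le u_{(\min(2s,n))}+\beta_s$, and similarly for $v$. Also $v_{(n)}\le\beta_{n-1}$, since any two sets of $n$ columns meet. Iterating,
$$\|(u_{(s)})_+\|_r+\|(v_{(s)})_+\|_r\le C_r\log^2(eN/s).\tag{8}$$
Average the $r$-th powers over $s$. The negative parts are controlled by $u_i+v_{\sigma(i)}\ge0$. A random relabelling gives exchangeability. ∎

We now use local weak convergence and mass transport [14]. Seen from a fixed index, the matrix converges to the tree in which the edges from each vertex to its children carry a Poisson process of pairs $(a,b)$ of intensity $\nu$. Diagonal entries are of order $\sqrt N$ and disappear. Splitting every vertex into a row and a column gives two correlated trees, each with edge costs of intensity $a\,da$.

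On either tree consider the recursion
$$X_{p\to q}=\min_{r\sim p,\ r\ne q}(d_{pr}-X_{r\to p}).\tag{9}$$
It has a stationary solution with marginal $F$. Two copies that are conditionally independent given the costs solve (4) with $\lambda=1$, so they coincide by Lemma 1. The solution is therefore a function of the costs. (This is the bivariate uniqueness argument of [15].)

Let $X_p<X_p^*$ be the two smallest values of $d_{pr}-X_{r\to p}$ over all neighbours $r$ of $p$. We call the corresponding neighbours the first and second choices of $p$. A neighbour $q$ is the first choice exactly when $d_{pq}<X_{p\to q}+X_{q\to p}$. This condition is symmetric, so first choices form a perfect matching $\mathcal M$. The values of $X_p$ at the row and the column of the root form an exchangeable solution $(X,Y)$ of (4). We call them the *fields* of the root.

**Lemma 4.** *The optimal assignment converges locally to $\mathcal M$.*

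*Proof.* We adapt the uniqueness argument of Aldous [2]. Put $\alpha_p=(X_p+X_p^*)/2$.

On an edge of $\mathcal M$ we have $X_p+X_q^*=X_q+X_p^*=d_{pq}$. On any other edge both sums are at most $d_{pq}$. Hence $\alpha_p+\alpha_q\le d_{pq}$, with equality exactly for mutual first or mutual second choices. In both cases $X_p^*-X_p=X_q^*-X_q$.

By Lemma 3, along a subsequence $(\sigma,u,v)$ converges to a perfect matching on the trees with integrable duals. Write $o$ for the root and $o',o''$ for its row and column. Mass transport gives
$$Ed_{o\sigma(o)}=E(u_o+v_o)\le Ed_{o\mathcal M(o)}=E(\alpha_{o'}+\alpha_{o''})\le Ed_{o\sigma(o)}.$$
So every edge of $\sigma$ satisfies $\alpha_p+\alpha_q=d_{pq}$.

If $\sigma\ne\mathcal M$, there is an infinite path of alternating first and second choices, with a constant gap $X_p^*-X_p=\gamma>0$. Away from the root this path always passes to the best child. At every second vertex, the next best child is worse by at least $\gamma$.

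This has probability zero. Follow the best children from any vertex. Given the past and the current message $x$, the next message has density $(x+y)_+f(y)/h(x)$, which stochastically dominates $f$. Given that message $y$, the competing values form a Poisson process of intensity $h$ on $(y,\infty)$. So at each step a gap below $\gamma$ has conditional probability at least $F(0)(1-e^{-\gamma h(0)})$. It suffices to apply this to rational $\gamma$. ∎

A short cycle is not a typical neighbourhood, so Lemma 4 does not apply to it directly. The next lemma lets us cut such a cycle out, a step used heuristically in [8]. For $|I|=|J|$, let $D(I,J)$ be the optimal cost after deleting the rows $I$ and the columns $J$.

**Lemma 5.** *Jointly for $I,J\subset\{1,\dots,r\}$ with $|I|=|J|$, and jointly with the neighbourhoods of these indices,*
$$D(I,J)-D(\emptyset,\emptyset)\ \Longrightarrow\ -\sum_{i\in I}X_i-\sum_{j\in J}Y_j ,$$
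*where $(X_i,Y_i)$ are the fields of the $r$ independent limiting trees.*

*Proof.* Since $\mathcal M$ is a function of the costs, Lemma 4 holds jointly around several indices. It also holds after *planting* a finite forest, that is, redrawing the pairs on its edges from a bounded, compactly supported density with respect to $\nu$. Indeed, root each component. Up to relabelling, planting multiplies the law of the matrix by a weighted count of copies of the forest at these roots. This count is a local function with bounded second moment.

In the limit each vertex of the forest carries an independent tree. On a finite forest, (9) is ordinary dynamic programming. So $\mathcal M$ solves the *reduced problem*, in which each row or column is matched inside the forest or leaves it at a price equal to its field.

Pass to a subsequence along which the trees and all differences $D(I,J)-D(I',J')$ converge, the latter in $[-\infty,\infty]$. Call $(I,J)$ and $(I',J')$ *equivalent* if their difference almost surely has the limit predicted by the lemma. This relation is transitive.

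Add finitely many new indices, joined to $1,\dots,r$ by a planted forest in which every edge has a new endpoint. A *state* is a way of matching all new rows and columns inside the forest. Adding a large constant to each new row and column does not affect comparisons between states. It moves any given real costs into the interior of the support of $\nu$. We may thus prescribe the arc costs freely, and exclude an arc by making it expensive.

Suppose the arcs that are not excluded allow exactly two states, which use the old rows and columns $(I,J)$ and $(I',J')$. Fix the old fields and $\gamma>0$. On an open set of costs, the first state is the best state of the reduced problem and the second is within $\gamma$ of it. With positive probability the new fields are so large that no new row or column leaves.

On this event the true optimum uses the first state in the limit. The limit of $D(I,J)-D(I',J')$ is then at most its predicted value plus $\gamma$. The planted costs and the new trees are independent of the old limit. For the trees, this holds because they are sampled from the empirical law of neighbourhoods, whose limit is deterministic. So the inequality holds almost surely. Letting $\gamma\to0$ and exchanging the states shows that the two pairs are equivalent.

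We use two kinds of component, with old indices $i\ne j$ and new indices $z,z'$:

- (a) The arcs $i\to z$, $z\to z'$, $z'\to z$, $z'\to j$. The two states use nothing old, or row $i$ and column $j$.
- (b) The arcs $i\to z$, $z\to i$, $z\to j$. The two states use row $i$ and either column $i$ or column $j$.

Excluding one arc freezes a component in a chosen state. Pair the rows in $I\setminus J$ with the columns in $J\setminus I$, and each row $i\in I\cap J$ with a further old index $i^*$, increasing $r$ if necessary. Switch disjoint components (a), one at a time, to delete these pairs. Then use components (b), one at a time, to replace each column $i^*$ by column $i$. This shows that $(I,J)$ is equivalent to $(\emptyset,\emptyset)$. ∎

*Proof of i).* By exchangeability, $kP_k$ is $N(N-1)\cdots(N-k+1)$ times the probability that $\sigma$ contains a given cycle. Label the cycle by $\mathbb Z_k$ and condition on its $2k$ entries $a_i=d_{i,i+1}$ and $b_i=d_{i+1,i}$. The other entries among these indices tend to infinity.

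Let $D'$ be the optimal cost on the remaining $N-k$ indices, with duals $u',v'$. Any assignment costs at least $D'$ plus the sum of $d_{ij}-v'_j$ or $d_{ji}-u'_j$ over its entries that cross between the two sets. For $i$ on the cycle,
$$P(\exists j:\ d_{ij}>M,\ d_{ij}-v'_j\le x)\le C\,E[(x+v'_1)^2;\ x+v'_1>M],$$
and likewise for columns. By Lemma 3, the smallest of these reduced costs is bounded below in probability. The smallest among entries above $M$ tends to infinity in probability with $M$, uniformly in $N$. The optimum costs at most $D'+\sum a_i$, so large crossing entries may be neglected.

The other crossing edges have distinct, uniformly chosen endpoints with probability tending to $1$. By Lemma 5 and (4), the conditional probability converges to the probability that the cycle solves the reduced problem with independent fields $(X_i,Y_i)$. For almost every $(a,b)$, ties have probability zero.

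To integrate over $(a,b)$ we need a dominating function. Let $\Lambda\ge0$ be the supremum of $\sum a_i$ over the non-negative values of the $2k$ entries for which the cycle is used. It depends only on the other entries.

The proof of (8), with the $2k$ entries ignored, gives $\|\Lambda\|_r\le C_r\log^2N$. In the unconditioned matrix the optimum avoids these entries with probability $1-O(1/N)$. In that case
$$\Lambda\le\big(D(\emptyset,\emptyset)-D'\big)_+\le\Big(\sum_{i\in\mathbb Z_k}(u_i+v_i)\Big)_+ .$$
Hence all moments of $\Lambda$ are bounded, and the conditional probability is at most $C_r(1+\sum a_i)^{-r}$. Dominated convergence gives
$$\tau_k=\int P(\text{the cycle solves the reduced problem})\prod_i\nu(a_i,b_i)\,da_i\,db_i .$$

We now evaluate this integral. By duality, the cycle is optimal if and only if the system
$$u_i+v_{i+1}=a_i,\qquad u_{i+1}+v_i\le b_i,\qquad u_i\le X_i,\qquad v_i\le Y_i$$
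is solvable. If it is, the solution with the greatest $u$ satisfies
$$u_{i+1}=\min(X_{i+1},\ u_{i-1}+b_i-a_{i-1}).$$
Around an orbit of $i\mapsto i+2$ this closes to $u=\min(c,u+c')$, with $c'\ne0$ almost everywhere. So it has at most one solution, and the set $I=\{i:u_i=X_i\}$ meets every orbit. Call such sets *admissible*. They are the non-empty sets if $k$ is odd, and the sets containing both parities if $k$ is even.

Put $s_i=b_{i-1}-u_i-v_{i-1}$, which is positive on $I$ and zero elsewhere. For admissible $I$, the linear map $(u,v,s_I)\mapsto(a,b,X_I)$ and its inverse have integer coefficients. Its Jacobian therefore has modulus $1$, and
$$\tau_k=\sum_{I\text{ adm.}}\int\prod_i\nu(a_i,b_i)S(u_i,v_i)\prod_{i\in I}g(u_i,v_i)\;du\,dv\,ds_I .$$

Change variables to $w_i=\max(u_i,v_i)$ and $e_i=u_i-v_i$, and define $\xi_i$ by $b_i-a_i=\ell_i\xi_i$. Then
$$a_i=\ell_i-(e_i)_--(e_{i+1})_+,\qquad e_{i+1}=e_i+\ell_i\xi_i-s_{i+1}.\tag{10}$$
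The cycle closes when $\sum s_i=\Sigma:=\sum\ell_i\xi_i$. The pair $(a_i,b_i)$ lies in the support of $\nu$ exactly when $\ell_i>0$, $\xi_i\in[-\eta,\eta/\lambda]$ and
$$(e_i)_-+(e_{i+1})_+\le\theta_i:=\ell_i\min(1+\xi_i/\eta,\ 1-\lambda\xi_i/\eta).$$
Represent $\xi_i$ as the increasing affine image of $U_i$. By exchangeability, $S(u,v)=F(w)e^{-\Gamma(w,w-|e|)}$. We arrive at
$$\tau_k=\Big\langle\sum_{I\text{ adm.}}\int de_0\int_{\sum_Is_i=\Sigma}\!d\mathbf s\ \prod_i\mathbf 1\{(e_i)_-+(e_{i+1})_+\le\theta_i\}\,e^{-\Gamma(w_i,w_i-|e_i|)}\prod_{i\in I}g(u_i,v_i)\Big\rangle .\tag{11}$$
∎

## 6. The nearly symmetric region, $\lambda\to1$

Formula (11) describes a random walk that is killed away from zero and closes up by downward jumps. In this section $\eta\to0$ and $k/L$ is bounded. Equivalently, $\eta k^{3/2}$ is bounded. Given $w$, the $\theta_i$ are independent and uniform on $[0,\ell_i]$, and
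$$\xi_i=\eta U_i+O(\eta^2),\qquad\theta_i=(1+O(\eta))\,\ell_i(1-|U_i|).\tag{12}$$

*Uniform bounds.* Put
$$\mu=\min_i\theta_i,\qquad H=\sum_ih(w_i),\qquad\omega=\max_{j\le k}\Big|\sum_{i<j}\ell_i\xi_i\Big|,\qquad Q=\frac1k\sum_i(1+w_i^2).$$
By (10), $|e_i-e_0|\le2\omega$. The indicators in (11) therefore force $|e_0|\le\mu+2\omega$. By (5), the terms with $|I|=n$ add up to at most
$$(2\mu+4\omega)\,H\,\frac{(H\omega)^{n-1}}{n\,((n-1)!)^2}.\tag{13}$$

Multiplying $T(x,y)$ by $e^{\epsilon(2+x^2+y^2)/2}$ changes it by $O(\epsilon)$ in Hilbert–Schmidt norm. So for a small fixed $\gamma$,
$$\langle e^{\gamma Q}\rangle\le C(1+C\gamma/k)^k\le C .$$
Given $w$, we have three further bounds:

- $H\le Ck\sqrt Q$.
- $\omega/(\eta\sqrt{kQ})$ has uniformly sub-Gaussian tails, by Hoeffding's maximal inequality. The drift is only $O(\eta^2k\sqrt Q)$.
- $P(k\mu>x\mid w)\le\exp(-\frac xk\sum_i\ell_i^{-1})\le e^{-cx/\sqrt Q}$.

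Thus $H/k$, $\omega/(\eta\sqrt k)$ and $k\mu$ have bounded moments of all orders. So does $e^{2\sqrt{H\omega}}$, because for every $\gamma'>0$
$$\sqrt{H\omega}\le\gamma'Q+C_{\gamma'}\,\omega/(\eta\sqrt{kQ}).$$
The sum of (13) over $n$ is therefore uniformly integrable. The terms with $|I|\ge n$ contribute at most $C/n$ to (11). For fixed $n$, their sum also has $L^2$ norm $O((\eta k^{3/2})^{n-1})$.

*Averaging.* Let $k\to\infty$. The powers of $T$ converge in Hilbert–Schmidt norm to the projection on $h\sqrt F$. Hence each half of the sequence $(w_i)$ is within $o(1)$, in total variation, of the stationary Markov chain with pair density $(x+y)_+f(x)f(y)/m_1$. This chain is mixing. By the ergodic theorem, the averages of
$$h(w_i),\quad\ell_i^2,\quad\ell_i^{-1}\qquad\text{tend in probability to}\qquad \frac{2m_0}{m_1},\quad\frac{m_3}{m_1},\quad\frac{m_0}{m_1}.\tag{14}$$
This holds on every interval of length proportional to $k$, and on each parity separately. The largest term of each sum is $o(k)$ in probability.

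*Proof of iii).* Measure $i$ in units of $L$, and $e_i,s_i,\theta_i$ in units of $\kappa$. By (14) and the definitions of $\kappa$ and $L$:

- The walk $\sum_{i<j}\ell_i\xi_i$ converges to $W$, by the invariance principle. Its variance per unit time is asymptotically $L\eta^2m_3/(3m_1\kappa^2)=2$, and its drift is $O(\kappa)$.
- The points $(i/L,\theta_i/\kappa)$ converge to a Poisson process of unit intensity on $[0,t]\times\mathbb R_+$.
- The measure $\kappa\sum_ih(w_i)\delta_{i/L}$ converges to twice Lebesgue measure, with half of its mass on each parity.

The first two limits are independent. To see this, redraw each $\xi_i$ with $\theta_i\le M\kappa$, conditionally on $\theta_i>M\kappa$. Given $w$, the new walk is independent of the points below height $M$. It differs from the old walk in a tight number of steps, each of size $o(\kappa)$.

Realise these limits almost surely and fix $|I|=n$. For almost every choice of starting point, jump times and jump sizes, the path (10) converges to the path $\zeta$ of (3). The indicators in (11) converge to the indicator that no Poisson point lies under the graph of $|\zeta|$. This event has probability $e^{-\int|\zeta|}$.

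By Lemma 2, the exponential factors converge to $e^{-2\int A(|\zeta|)}$. Since $|x|+2A(|x|)=V(x)$, the two together give the exponential in (3). The change of scale supplies a factor $\kappa^n$. By Lemma 2 again, the sum over each jump position becomes the integral of $2G(\zeta_{t_j})\,dt_j$.

For odd $k$ the limit is thus $\Phi_n(t)$. For even $k$, two of the $2^n$ equally weighted parity patterns are forbidden, which gives $(1-2^{1-n})\Phi_n(t)$. The uniform bounds justify taking expectations and summing over $n$. ∎

*Proof of ii).* Now $k\kappa\to0$ and $\eta k^{3/2}\to0$. Thus $k\omega$ tends to zero in probability, and so does the sum of the $\Gamma$ terms in (11), which is at most $Ck\kappa Q$.

Put $e_0=y/k$ with $y\ne0$. Then all $e_i/\kappa$ tend to infinity with the sign of $y$. By Lemma 2, $g(u_i,v_i)$ may be replaced by $h(w_i)\mathbf 1\{y>0\}$. The indicators restrict $e_0$ to $(0,\mu)$, up to $o(1/k)$. By the uniform bounds only the smallest admissible sets matter, and
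$$\tau_k=\langle\mu\,\Sigma_+H_0H_1\rangle+o(\eta k^{3/2})\quad(k\text{ even}),\qquad\tau_k=\langle\mu H\,\mathbf 1\{\Sigma>0\}\rangle+o(1)\quad(k\text{ odd}).$$

For even $k$, (12) turns the main term into $\eta c_k$, with the same error. As $k\to\infty$, the arguments used for iii) show that $H_0/k$ and $H_1/k$ tend to $m_0/m_1$. They also show that $k\min_i\ell_i(1-|U_i|)$ and $k^{-1/2}\sum\ell_iU_i$ become independent. The former is asymptotically exponential with mean $m_1/m_0$, and the latter is centred normal with variance $m_3/(3m_1)$. This gives the asymptotics of $c_k$. In particular $c_k\ge ck^{3/2}$ for all even $k\ge4$, so $\tau_k\sim\eta c_k$.

For odd $k$, (12) and the symmetry $U\to-U$ turn the main term into
$$\frac12\int_0^\infty de\int H\prod_i(\ell_i-e)_+F(w_i)\,dw_i .$$
Substitute $w_i=x_i+e/2$. Then $\frac12H\prod_iF(w_i)=-\partial_e\prod_iF(x_i+e/2)$, so the integral equals $\operatorname{Tr}T^k$.

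It remains to show that $\operatorname{Tr}T^k<1$ for odd $k$. We use the Poisson representation of a Markov kernel [16]. Take $k$ independent Poisson processes of intensity $f(y)\,dy\,dr$ on $\mathbb R\times\mathbb R_+$. Let $\psi_i(x)$ be the first coordinate of the point of the $i$-th process that maximises $(x+y)/r$. By Mecke's formula, the expected number of fixed points of $\psi_k\circ\dots\circ\psi_1$ is
$$\int\prod_if(y_i)\exp\Big(-\frac{r_i\,h(y_{i-1})}{(y_{i-1}+y_i)_+}\Big)dr_i\,dy_i=\operatorname{Tr}T^k .$$

Each $\psi_i$ is non-increasing. Indeed, the maximum is positive, and $(x+y)(x'+y')<(x+y')(x'+y)$ whenever $x<x'$ and $y<y'$. For odd $k$ there is therefore at most one fixed point.

With positive probability, each process has exactly two points in $\{r\le y+2\}$, one near $(3,3)$ and one near $(0,1)$. Each $\psi_i$ then jumps from above $2$ to below $1$ at a point near $3/2$, and the composition has no fixed point. ∎

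## 7. The scaling functions

*Proof of iv).* Positivity is clear from (3), since $G>0$.

*Small $t$.* Shift the variable $x$ in (3) so that $\zeta_r=x+\chi_r$ with $\int_0^t\chi_r\,dr=0$. Then $|\chi_r|\le4W^*$, where $W^*=\max_{r\le t}|W_r|$. The function $V(x)-|x|$ is non-negative and integrable. With Jensen's inequality this gives
$$\int_0^tV(\zeta_r)\,dr=t|x|+\epsilon(x),\qquad\epsilon\ge0,\qquad\int\epsilon(x)\,dx\le Ct\,(1+W^{*2}).\tag{15}$$
In particular the $x$-integral in (3) is at most $2/t$, so
$$\Phi_n(t)\le\frac2t\,\frac{(2t)^n}{n!}\,\frac{E|W_t|^{n-1}}{(n-1)!},\qquad\sum_{n\ge3}\Phi_n(t)=O(t^3).$$

For $n=2$ the $x$-integral is $1/t+O(1+W^{*2})$, because $G-\mathbf 1_{(0,\infty)}$ is integrable. Since $E(W_t)_+=\sqrt{t/\pi}$,
$$\Phi_2(t)=2t^{3/2}/\sqrt\pi+O(t^{5/2}).$$

For $n=1$ we need one more term. As $EZ=0$,
$$\int e^{-t|x|}G(x+\chi)\,dx=E\int_{Z-\chi}^\infty e^{-t|x|}dx=\frac1t+\chi+O(t(1+\chi^2)).$$
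The single jump has size $W_t$. Therefore
$$\chi_{t_1}=W_{t_1}-\frac1t\int_0^tW_r\,dr-\frac{t_1}{t}W_t,$$
whose integral over $t_1\in(0,t)$ is $-tW_t/2$. With (15) we get
$$\Phi_1(t)=2E\big[(1-tW_t/2);\,W_t>0\big]+O(t^2)=1-t^{3/2}/\sqrt\pi+O(t^2).$$
Both expansions in iv) follow.

*Large $t$.* We work in $L^2(e^{-2x}dx)$, where the operator
$$\mathcal J\phi(x)=2\int_{-\infty}^xG(y)\phi(y)\,dy$$
is bounded, by Young's inequality. Let $K^0_t$ be the Feynman–Kac semigroup of $\partial^2-V$. Using $V\ge|x|$ and Jensen's inequality along the Brownian bridge,
$$0<K_t^0(x,y)\le(4\pi t)^{-1/2}\exp\Big(-\frac{(x-y)^2}{4t}-\frac{t|x+y|}2+\frac{t^3}{12}\Big).$$
So $K^0_t$ is Hilbert–Schmidt, with norm $O(t^{-3/4})$ as $t\to0$. The semigroups defined by
$$K^\alpha_t=K^0_t+\alpha\int_0^tK^0_s\,\mathcal J\,K^\alpha_{t-s}\,ds,\qquad0\le\alpha\le1,$$
are then Hilbert–Schmidt with strictly positive kernels. Iterate this equation and integrate on the diagonal. The term with $n$ factors $\mathcal J$ is $\alpha^n\Phi_n(t)$. Hence
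$$\Phi_{\rm odd}(t)=\operatorname{Tr}(K^1_t-K^0_t),\qquad\Phi_{\rm even}(t)=\operatorname{Tr}(K^1_t-2K_t^{1/2}+K_t^0).\tag{16}$$

Let $B(x)=A(-x)=A(x)+x$. Since $A''\ge xA$, the function $A$ decays faster than any exponential at $+\infty$, so $B$ belongs to our space. From $B'=G$ and (2),
$$\mathcal JB=B^2,\qquad B''-VB=AB-(A+B)B=-B^2 .$$
By Itô's formula, $B=K^0_tB+\int_0^tK^0_s\mathcal JB\,ds$. Thus $K^1_tB=B$, while $K^\alpha_tB<B$ for $\alpha<1$.

Pair these relations with the positive left eigenfunctions given by Jentzsch's theorem. The dominant eigenvalue is $1$ for $\alpha=1$, and less than $1$ for $\alpha<1$. Therefore $\operatorname{Tr}K^1_t\to1$, and the other traces in (16) tend to $0$. ∎

## 8. Conclusions and outlook

The difference between even and odd cycles comes from one condition in (11). The dual variables of an odd cycle must meet an outside field at least once. Those of an even cycle must do so once on each parity. For $k\ll L$ the second contact costs a factor of order $(1-\lambda)k^{3/2}$.

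In the limit $N\to\infty$, each even curve therefore reaches zero linearly in $1-\lambda$, with a slope that grows like $k^{3/2}$. This accounts for the steepening seen in [10]. For large $k$ the curves collapse on $\Phi_{\rm even}$.

For $\lambda$ close to $1$, the odd cycles have $\tau_k$ below $1$ at $k=3$ and above $1$ when $k$ is a small multiple of $L$. No weights $q_1,q_2\ge1$ on one- and two-cycles reproduce this excess.

We have always taken $N\to\infty$ before $\lambda\to1$. The point $\lambda=1$ itself, the joint limit, and an estimate uniform in $k/L\to\infty$ are not covered. We have also not evaluated the curves (16) numerically, which would give the size of the largest excess of odd cycles.

## References

[1] M. Mézard and G. Parisi, Replicas and optimization, *J. Physique Lett.* **46** (1985) L771.

[2] D. Aldous, The ζ(2) limit in the random assignment problem, *Random Struct. Alg.* **18** (2001) 381.

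[3] J. Wästlund, Replica symmetry of the minimum matching, *Ann. Math.* **175** (2012) 1061.

[4] J. Salez, The Mézard–Parisi equation for matchings in pseudo-dimension d>1, *Electron. Commun. Probab.* **20** (2015).

[5] G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123.

[6] G. Parisi and M. Ratiéville, On the finite size corrections to some random matching problems, *Eur. Phys. J. B* **29** (2002) 457.

[7] C. Lucibello, E. M. Malatesta, G. Parisi and G. Sicuro, The random fractional matching problem, arXiv:1802.02997.

[8] G. Parisi, G. Perrupato and G. Sicuro, Random-link matching problems on random regular graphs, arXiv:1910.03504.

[9] J. G. Esteve and F. Falceto, Phase transition in the assignment problem for random matrices, arXiv:cs/0511107.

[10] J. G. Esteve and F. Falceto, On the number of k-cycles in the assignment problem for random matrices, arXiv:0803.4096.

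[11] H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer (1974), section V.6.

[12] L. Gálfi and Z. Rácz, Properties of the reaction front in an A+B→C type reaction-diffusion process, *Phys. Rev. A* **38** (1988) 3151.

[13] A. Frieze and G. B. Sorkin, The probabilistic relationship between the assignment and asymmetric traveling salesman problems, *SIAM J. Comput.* **36** (2007) 1435.

[14] D. Aldous and J. M. Steele, The objective method, in *Probability on Discrete Structures*, Springer (2004).

[15] D. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations, *Ann. Appl. Probab.* **15** (2005) 1047.

[16] C. T. Li and A. El Gamal, Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inform. Theory* **64** (2018) 6967.
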